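# A Short Proof of Linear-like Closed-loop Behavior in Model Reference Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a discrete-time, single-input single-output, minimum phase plant whose parameters lie in a known compact set, and whose delay and sign of high-frequency gain are known. Shahab and Miller showed that a model reference adaptive controller built on the original projection algorithm, with estimates confined to a compact convex set, makes such a loop behave like a stable linear system. The effect of the initial condition decays exponentially, the exogenous inputs enter through a convolution bound, and without noise the 2-norm of the tracking error is bounded in terms of the data. We give a short, self-contained proof for every delay and the full range of decay rates. It uses one estimator inequality and one scalar recursion, with no partition of time into good and bad intervals. Past reference samples stored in the controller are counted as part of the initial condition, and an example shows that they must be.

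## I. Introduction

An adaptive controller estimates the parameters of a plant while controlling it, so the loop is nonlinear even when the plant is linear. Global convergence for noise-free, discrete-time, minimum phase plants was established in 1980 [2], [9]. Schemes of that period proved to be fragile [10], and confining the estimates to a convex set emerged as one remedy [15], [16]. The usual guarantee is that bounded noise produces a bounded state; Ydstie [16] also obtained a bounded gain.

Miller and Shahab found that much more holds when the projection algorithm is used without a constant in its denominator. For compact parameter sets they proved exponential stability and a convolution bound, first for pole placement [5], [6]. They then treated $d$-step ahead control [7], [8] and *Model Reference Adaptive Control* (MRAC) [13] of minimum phase plants. Later work restores the constant in the denominator [11], [14].

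The proofs in [7], [13] and the recent paper [11] share one plan. Time is divided according to whether the noise is small relative to the regressor. A lemma of Kreisselmeier [4] handles the good intervals, a crude growth model handles the bad ones, and the bounds are glued together. In [13] this also requires an augmented state, a second crude model, and separate treatment of both ends of each good interval, with the gluing argument taken from [8]. (The journal paper [14] is cited as described in [11]; its proof is not part of this comparison.)

The goal here is to prove the main theorem of [13], under the same assumptions on the plant and controller, without these devices. Let $\kappa$ be the normalized error caused by using the estimate in the control law. Let $\omega$ be the noise-to-regressor ratio, **capped at one**. We show that $\sum(\kappa^2-c_1\omega)\le c_1$ on *every* interval, for a constant $c_1$. We also find a norm $V$ of the state which, apart from exogenous terms, grows in one step by a factor of at most $\lambda+K\kappa^2$. Since $\omega V$ is bounded by a multiple of the noise, we may subtract $Kc_1\omega$ from this factor at the cost of one more noise term. Products of the new factors decay like powers of $\lambda$, and the convolution bound follows.

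Several ingredients are borrowed. The predictor form and the geometry of the projection algorithm are classical [2], [3], as is viewing the adaptive loop as the ideal loop driven by a parameter error [9]. The handling of the estimator delay, the use of causality and the final tracking step follow [7], [13]. Bounding a product by the exponential of a sum is the discrete Gronwall argument, and it is close in spirit to the logarithmic Lyapunov function used in the noise-free setting of [1]. The fact that relatively large noise forces a small state already underlies the bad intervals of [7], [13]. The contribution is to express that fact through the capped ratio, so that a single recursion holds at all times.

**Notation.** The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm. The space of bounded sequences on $\mathbb Z$ is $\ell_\infty$, with norm $\|\cdot\|_\infty$, and $\mathbf e_j$ is the $j$th standard basis vector. For a compact convex set $\Omega$, put $\|\Omega\|:=\max_{x\in\Omega}\|x\|$. The nearest-point map onto $\Omega$, written $\mathrm{Proj}_\Omega$, is nonexpansive. A polynomial in $z^{-1}$ acts on sequences with $z^{-1}$ as the backward shift. The letter $C$ denotes a constant which may change from line to line. Constants depend only on the design data and the chosen decay rates. They never depend on the particular plant, the initial time, the initial conditions or the exogenous signals.

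## II. The Setup

With $n,d\ge1$ and $m\ge 0$, the plant is

$$
\sum_{i=0}^n a_i\,y(t-i)=\sum_{i=0}^m b_i\,u(t-d-i)+w(t),\qquad a_0=1,\quad b_0\neq0. \tag{1}
$$

The output $y$, input $u$ and noise $w$ are scalar. Put $\mathbf A:=\sum_{i=0}^n a_iz^{-i}$ and $\mathbf B:=\sum_{i=0}^m b_iz^{-i}$. The unknown vector $\theta:=(a_1,\dots,a_n,b_0,\dots,b_m)$ lies in a known set $\mathcal S_{ab}$.

The reference model is specified by $\mathbf L:=1+\sum_{i=1}^{n'}l_iz^{-i}$, with $n'\le n$ and all roots in the open unit disk, and by $\mathbf H:=\sum_{i=0}^{n_h}h_iz^{-i}$. In [13] one has $n_h=n'-d$, but any degree is allowed here. Given $r\in\ell_\infty$, the desired output $y^*$ is the bounded solution of

$$
(\mathbf Ly^*)(t+d)=(\mathbf Hr)(t),\qquad t\in\mathbb Z, \tag{2}
$$

so that $\|y^*\|_\infty\le C\|r\|_\infty$. The tracking error is $\varepsilon:=y-y^*$.

**Assumption 1.** The set $\mathcal S_{ab}$ is compact. Throughout this set, $b_0$ has one sign and all roots of $\mathbf B$ lie in the open unit disk.

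Let $\underline\lambda$ be the largest modulus of a root of $z^{m+n'}\mathbf B(z^{-1})\mathbf L(z^{-1})$ as $\theta$ ranges over $\mathcal S_{ab}$, or zero if there are no roots. By compactness, $\underline\lambda<1$. (The displayed definition in [13] joins the two root conditions by "and"; the surrounding text shows that the roots of both polynomials are meant.)

Long division gives $\mathbf F=\sum_{i=0}^{d-1}f_iz^{-i}$, with $f_0=1$, and $\boldsymbol\alpha=\sum_{i=0}^{n-1}\alpha_iz^{-i}$ such that

$$
\mathbf L=\mathbf A\mathbf F+z^{-d}\boldsymbol\alpha. \tag{3}
$$

Put $\boldsymbol\beta=\sum_{i=0}^{m+d-1}\beta_iz^{-i}:=\mathbf F\mathbf B$, so that $\beta_0=b_0$. Applying $\mathbf F$ to (1) yields the predictor form

$$
(\mathbf Ly)(t+d)=\theta^{*\top}\phi(t)+\overline w(t), \tag{4}
$$

where

$$
\begin{aligned}
\phi(t)&:=[\,y(t)\ \cdots\ y(t-n+1)\ \ u(t)\ \cdots\ u(t-m-d+1)\,]^\top,\\
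\theta^*&:=[\,\alpha_0\ \cdots\ \alpha_{n-1}\ \ \beta_0\ \cdots\ \beta_{m+d-1}\,]^\top,\\
\overline w(t)&:=f_0w(t+d)+\cdots+f_{d-1}w(t+1).
\end{aligned}
$$

Fix a compact convex set $\mathcal S\subset\mathbb R^{n+m+d}$ which contains every admissible $\theta^*$ and on which the $(n+1)$th coordinate never vanishes. Its diameter is at most $D:=2\|\mathcal S\|$.

### A. Initialization

The loop starts at time $t_0$ from an estimate $\hat\theta(t_0)=\theta_0\in\mathcal S$ and an arbitrary vector

$$
x_0:=[\,y(t_0)\ \cdots\ y(t_0-n-d+2)\ \ u(t_0)\ \cdots\ u(t_0-m-2d+2)\,]^\top .
$$

Note that $\|\phi(t_0)\|\le\|x_0\|$. Since $x_0$ specifies $u(t_0)$, we require the control law only for $t>t_0$. This includes the case of [13], in which $u(t_0)$ obeys the control law as well. The controller also stores the past reference samples

$$
r_0:=[\,r(t_0-1)\ \cdots\ r(t_0-n_h+1)\,]^\top ,
$$

with $r_0:=0$ if $n_h\le1$.

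### B. Parameter Estimation

Fix $\delta\in(0,\infty]$. For $t\ge t_0$, the prediction error is

$$
e(t+1):=(\mathbf Ly)(t+1)-\hat\theta(t)^\top\phi(t-d+1),
$$

and the estimator of [13] is

$$
\hat\theta(t+1)=
\begin{cases}
\mathrm{Proj}_{\mathcal S}\Big\{\hat\theta(t)+\dfrac{\phi(t-d+1)\,e(t+1)}{\|\phi(t-d+1)\|^2}\Big\} & \text{if } |e(t+1)|<(D+\delta)\|\phi(t-d+1)\|,\\[2mm]
\hat\theta(t)&\text{otherwise.}
\end{cases} \tag{5}
$$

Here $\infty\cdot0:=0$, so a zero regressor never causes an update.

Let $\tilde\theta(t):=\hat\theta(t)-\theta^*$. For $t\ge t_0$ define

$$
\kappa(t):=\frac{|\tilde\theta(t)^\top\phi(t)|}{\|\phi(t)\|},\qquad
\omega(t):=\min\Big\{1,\frac{|\overline w(t)|}{\|\phi(t)\|}\Big\}, \tag{6}
$$

with $\kappa(t)=\omega(t)=0$ when $\phi(t)=0$. In every case,

$$
\kappa(t)\le D,\qquad |\tilde\theta(t)^\top\phi(t)|=\kappa(t)\|\phi(t)\|,\qquad \omega(t)\|\phi(t)\|\le|\overline w(t)|. \tag{7}
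$$

The next inequality places no restriction on the size of the noise.

**Proposition 1.** *For every $\delta\in(0,\infty]$ there is a constant $c_1>0$ such that, when the estimator (5) is applied to the plant (1) with any $\theta\in\mathcal S_{ab}$, $\theta_0\in\mathcal S$, $t_0$, $x_0$, $u$ and $w$,*

$$
\sum_{j=\tau}^{t-1}\big[\kappa(j)^2-c_1\omega(j)\big]\le c_1,\qquad t\ge\tau\ge t_0. \tag{8}
$$

*Proof.* For $j\ge t_0$ let $\xi(j):=\tilde\theta(j+d-1)$. The step from $\xi(j)$ to $\xi(j+1)$ is the one which uses $\phi(j)$. If $\phi(j)=0$, then $\xi(j+1)=\xi(j)$, and we put $s(j):=0$. Otherwise put

$$
\chi:=\frac{\xi(j)^\top\phi(j)}{\|\phi(j)\|},\qquad \eta:=\frac{\overline w(j)}{\|\phi(j)\|},\qquad s(j):=|\chi|+\|\xi(j+1)-\xi(j)\|.
$$

Then $|\chi|\le D$, and (4) gives $e(j+d)=(\eta-\chi)\|\phi(j)\|$. With $\delta_0:=\min\{1,\delta\}$ and $c_0:=10+9D^2/\delta_0$, we claim that

$$
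s(j)^2\le5\big(\|\xi(j)\|^2-\|\xi(j+1)\|^2\big)+c_0\,\omega(j). \tag{9}
$$

Both sides vanish if $\phi(j)=0$. If $|\eta|\ge\delta_0$, then $\omega(j)\ge\delta_0$, so the right side is at least $-5D^2+9D^2=4D^2\ge s(j)^2$.

If $|\eta|<\delta_0$, then $|\eta-\chi|<D+\delta$ and the update takes place. Before projection, it changes the component of $\xi(j)$ along $\phi(j)$ from $\chi$ to $\eta$ and leaves the orthogonal part alone. The projection is nonexpansive and fixes both $\theta^*$ and $\hat\theta(j+d-1)$. Hence

$$
\|\xi(j+1)\|^2\le\|\xi(j)\|^2-\chi^2+\eta^2,\qquad \|\xi(j+1)-\xi(j)\|\le|\chi|+|\eta|,
$$

and therefore

$$
s(j)^2\le(2|\chi|+|\eta|)^2\le5\chi^2+5\eta^2\le5\big(\|\xi(j)\|^2-\|\xi(j+1)\|^2\big)+10\eta^2 .
$$

Since $\eta^2\le|\eta|=\omega(j)$, this proves (9).

For $j\ge\tau+d-1$, the identity $\tilde\theta(j)=\xi(j-d+1)$ and the triangle inequality give $\kappa(j)\le\sum_{i=0}^{d-1}s(j-i)$. Thus $\kappa(j)^2\le d\sum_{i=0}^{d-1}s(j-i)^2$. For the at most $d-1$ earlier indices we use $\kappa(j)\le D$. Summing, and telescoping (9), we obtain

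$$
\sum_{j=\tau}^{t-1}\kappa(j)^2\le(d-1)D^2+d^2\sum_{j=\tau}^{t-1}s(j)^2\le6d^2D^2+d^2c_0\sum_{j=\tau}^{t-1}\omega(j).
$$

So (8) holds with $c_1:=d^2c_0$. ∎

### C. The Control Law

Write $v(t):=\hat\theta(t)^\top\phi(t)$ for $t\ge t_0$. The model reference adaptive control law chooses $u(t)$ so that

$$
v(t)=(\mathbf Hr)(t),\qquad t>t_0. \tag{10}
$$

Let $\psi(t):=\phi(t)-u(t)\mathbf e_{n+1}$ be the regressor with the current input erased, and let $\hat\beta_0(t)$ be the $(n+1)$th entry of $\hat\theta(t)$. Then

$$
u(t)=\frac{v(t)-\hat\theta(t)^\top\psi(t)}{\hat\beta_0(t)},\qquad t\ge t_0. \tag{11}
$$

The denominator is bounded away from zero because $\mathcal S$ is compact.

## III. The Analysis

### A. A Good Model

The plant equation can be written as

$$
\psi(t+1)=G\phi(t)+\mathbf e_1w(t+1).
$$

The first row of the square matrix $G$ is $[\,-a_1\ \cdots\ -a_n\ \ 0\ \cdots\ 0\ \ b_0\ \cdots\ b_m\,]$, with $d-1$ zeros. Row $n+1$ is zero, and every other row $i$ equals $\mathbf e_{i-1}^\top$.

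Let $\Pi:=I-b_0^{-1}\mathbf e_{n+1}\theta^{*\top}$. Since $\theta^{*\top}\mathbf e_{n+1}=b_0$, we have $\Pi\mathbf e_{n+1}=0$ and $\theta^{*\top}\Pi=0$. The first of these gives

$$
\phi(t)=\Pi\psi(t)+b_0^{-1}\mathbf e_{n+1}\,\theta^{*\top}\phi(t).
$$

Also $\theta^{*\top}\phi(t)=v(t)-\tilde\theta(t)^\top\phi(t)$. With $A_\theta:=G\Pi$, it follows that for $t\ge t_0$,

$$
\psi(t+1)=A_\theta\psi(t)+b_0^{-1}G\mathbf e_{n+1}\big[v(t)-\tilde\theta(t)^\top\phi(t)\big]+\mathbf e_1w(t+1). \tag{12}
$$

The matrix $A_\theta$ describes the closed loop that would result if the parameters were known.

**Proposition 2.** *Under Assumption 1, for every $\sigma\in(\underline\lambda,1)$ there is a $\gamma\ge1$ such that $\|A_\theta^k\|\le\gamma\sigma^k$ for all $k\ge0$ and $\theta\in\mathcal S_{ab}$.*

The proof is a short eigenvalue computation, given in the Appendix.

### B. A Scalar Model

With $\sigma$ and $\gamma$ as above, define the norm $|x|_\theta:=\sup_{k\ge0}\sigma^{-k}\|A_\theta^kx\|$. It satisfies

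$$
\|x\|\le|x|_\theta\le\gamma\|x\|,\qquad |A_\theta x|_\theta\le\sigma|x|_\theta .
$$

Put $V(t):=|\psi(t)|_\theta$.

**Proposition 3.** *Under Assumption 1, for every $\sigma\in(\underline\lambda,1)$ there is a constant $c_2>0$ such that every closed-loop trajectory satisfies, for $t\ge t_0$,*

$$
V(t)\le\gamma\|\phi(t)\|,\qquad \|\phi(t)\|\le c_2\big(V(t)+|v(t)|\big), \tag{13}
$$

$$
V(t+1)\le\big(\sigma+c_2\kappa(t)\big)V(t)+c_2\big(|v(t)|+|w(t+1)|\big). \tag{14}
$$

*Proof.* Clearly $\|\psi(t)\|\le\|\phi(t)\|$, and (11) gives $\|\phi(t)\|\le C(\|\psi(t)\|+|v(t)|)$. This proves (13).

The vector $b_0^{-1}G\mathbf e_{n+1}$ is bounded on $\mathcal S_{ab}$. Taking $|\cdot|_\theta$ in (12) and using (7) therefore gives

$$
V(t+1)\le\sigma V(t)+C\big(\kappa(t)\|\phi(t)\|+|v(t)|+|w(t+1)|\big).
$$

Insert the bound on $\|\phi(t)\|$ from (13), use $\kappa(t)|v(t)|\le D|v(t)|$, and enlarge $c_2$ to obtain (14). ∎

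## IV. The Main Result

**Theorem 1** (cf. [13, Theorem 1]). *Suppose that Assumption 1 holds, and fix $\delta\in(0,\infty]$ and $\lambda\in(\underline\lambda,1)$. There is a constant $c>0$ with the following property. For all $t_0\in\mathbb Z$, $\theta\in\mathcal S_{ab}$, $\theta_0\in\mathcal S$, $r,w\in\ell_\infty$ and $x_0$, the closed loop (1), (5), (10) satisfies*

$$
\|\phi(t)\|\le c\lambda^{t-t_0}\big(\|\phi(t_0)\|+\|r_0\|\big)+c\sum_{j=t_0}^t\lambda^{t-j}\big(|r(j)|+|w(j)|\big),\qquad t\ge t_0. \tag{15}
$$

*If in addition $w=0$, then*

$$
\sum_{k=t_0+d}^\infty\varepsilon(k)^2\le c\big(\|\phi(t_0)\|^2+\|r\|_\infty^2\big). \tag{16}
$$

**Remark 1.** Since $\|\phi(t_0)\|\le\|x_0\|$, both bounds also hold with $\|x_0\|$, which is the quantity used in [13].

**Remark 2.** The bound printed in [13] has no term in $r_0$. That term vanishes if $n_h\le1$ or if $r$ is zero before $t_0$, and (15) then gives the printed bound exactly. In general the term cannot be omitted, as Section VI shows.

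**Proof of Theorem 1.** Fix $\sigma\in(\underline\lambda,\lambda)$, and take $c_1$, $\gamma$ and $c_2$ from Propositions 1–3.

**Step 1: One recursion for all times.** Let $K:=c_2^2/(4(\lambda-\sigma))$. Completing the square gives $\sigma+c_2\kappa\le\lambda+K\kappa^2$. By (13) and (7),

$$
\omega(t)V(t)\le\gamma|\overline w(t)|.
$$

Subtracting and adding $Kc_1\omega(t)V(t)$ on the right side of (14), we obtain

$$
V(t+1)\le\Big(\lambda+K\big[\kappa(t)^2-c_1\omega(t)\big]\Big)V(t)+g(t), \tag{17}
$$

where $g(t):=c_2(|v(t)|+|w(t+1)|)+Kc_1\gamma|\overline w(t)|$.

Now $V\ge0$, and $\lambda+x\le\lambda\exp(x/\lambda)$ for every real $x$. Hence $V(t+1)\le\mu(t)V(t)+g(t)$, with

$$
\mu(t):=\lambda\exp\Big(\tfrac K\lambda\big[\kappa(t)^2-c_1\omega(t)\big]\Big)>0 .
$$

Put $\Gamma:=\exp(Kc_1/\lambda)$. Proposition 1 says that $\prod_{j=\tau}^{t-1}\mu(j)\le\Gamma\lambda^{t-\tau}$ whenever $t\ge\tau\ge t_0$. Iterating the recursion gives

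$$
V(t)\le\Gamma\lambda^{t-t_0}V(t_0)+\Gamma\sum_{j=t_0}^{t-1}\lambda^{t-1-j}g(j).
$$

By (13) and the definition of $\overline w$, it follows that

$$
\|\phi(t)\|\le C\lambda^{t-t_0}\|\phi(t_0)\|+C\sum_{j=t_0}^{t}\lambda^{t-j}\Big(|v(j)|+\sum_{i=1}^d|w(j+i)|\Big). \tag{18}
$$

**Step 2: The convolution bound.** Fix $t\ge t_0$. The values of $\phi$ and $v$ up to time $t$ do not depend on the noise after time $t$, so we may apply (18) with that noise set to zero. Then, for $1\le i\le d$,

$$
\sum_{j=t_0}^t\lambda^{t-j}|w(j+i)|\le\sum_{k=t_0}^t\lambda^{t-k}|w(k)|.
$$

Next, $|v(t_0)|\le\|\mathcal S\|\,\|\phi(t_0)\|$, while (10) gives

$$
\sum_{j=t_0+1}^t\lambda^{t-j}|v(j)|\le\Big(\sum_{i=0}^{n_h}|h_i|\lambda^{-i}\Big)\sum_{k=t_0+1-n_h}^{t}\lambda^{t-k}|r(k)| .
$$

The terms with $k<t_0$ contribute at most $C\lambda^{t-t_0}\|r_0\|$. Substituting these bounds into (18) proves (15).

**Step 3: Tracking.** Let $w=0$ and put $M:=\|\phi(t_0)\|+\|r\|_\infty$. By (15), $\|\phi(t)\|\le CM$ for $t\ge t_0$, and hence $|\varepsilon(t)|\le CM$ for $t\ge t_0$. By (2), (4) and (10),

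$$
(\mathbf L\varepsilon)(t+d)=-\tilde\theta(t)^\top\phi(t),\qquad t>t_0 .
$$

Since $\omega\equiv0$, Proposition 1 gives $\sum_{t\ge t_0}\kappa(t)^2\le c_1$. Together with (7), this yields

$$
\sum_{k>t_0+d}(\mathbf L\varepsilon)(k)^2\le CM^2 .
$$

Let $\varepsilon^+$ equal $\varepsilon$ from time $t_0+d$ onward and zero before. The sequence $\mathbf L\varepsilon^+$ vanishes before $t_0+d$, is bounded by $CM$ on $[t_0+d,\,t_0+d+n']$, and equals $\mathbf L\varepsilon$ afterwards. Its 2-norm is therefore at most $CM$.

Finally, $\varepsilon^+$ is the convolution of $\mathbf L\varepsilon^+$ with the absolutely summable impulse response of $1/\mathbf L$. So its 2-norm is also at most $CM$, which proves (16). ∎

## V. Robustness

The closed-loop data at any time $\tau\ge t_0$ form an admissible initial condition. Thus (15) also holds from time $\tau$, with the same constant, in terms of $\|\phi(\tau)\|$ and the reference samples stored at that time. Bounds which can be restarted in this way are the starting point of the results in [12] on parameter variation and unmodelled dynamics. Those results do not depend on how the bound was obtained, and they are neither reproved nor extended here.

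## VI. An Example

We show that the term $\|r_0\|$ in (15) is needed. Take $d=1$, $m=0$ and $n=n'=3$, with $\mathbf A=\mathbf B=\mathbf L=1$ and $\mathbf H=z^{-2}$. Let $\mathcal S_{ab}$ consist of this one plant and let $\mathcal S=\{\theta^*\}$. The control law reduces to $u(t)=r(t-2)$.

Let $x_0=0$ and $w=0$, and let $r$ be a unit pulse at time $t_0-1$. The control law holds at $t_0$ as well, and $u(t_0+1)=1$. Without the term in $r_0$, the right side of (15) would be zero for all $t$. The bound in [13] must therefore be read with the stored reference samples either equal to zero or included in the initial condition. Theorem 1 covers both readings.

## VII. Conclusion

Under Assumption 1, the linear-like behavior of the model reference adaptive controller of [13] follows from the stability of the ideal closed loop and the estimator inequality (8). Capping the noise-to-regressor ratio makes that inequality valid on every interval. The same ratio can be subtracted from the growth factor of the state at the cost of a term linear in the noise. These two facts replace the augmented state, the crude models, the perturbation lemma, the partition of time and the gluing argument.

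## Appendix

**Proof of Proposition 2.** Suppose that $G\Pi x=zx$ for a complex vector $x\ne0$ and a complex number $z\neq0$, and put $\zeta:=\Pi x$. Then $\zeta\ne0$ and $\theta^{*\top}\zeta=0$. The vectors $\zeta$ and $x$ agree outside coordinate $n+1$, so

$$
(G\zeta)_i=z\zeta_i,\qquad i\ne n+1.
$$

The shift rows of $G$ force

$$
\zeta=[\,Y\ \ z^{-1}Y\ \cdots\ z^{-(n-1)}Y\ \ U\ \ z^{-1}U\ \cdots\ z^{-(m+d-1)}U\,]^\top
$$

for some $(Y,U)\ne(0,0)$. The first row and the relation $\theta^{*\top}\zeta=0$ then become

$$
\begin{bmatrix}\mathbf A(z^{-1})&-z^{-d}\mathbf B(z^{-1})\\ \boldsymbol\alpha(z^{-1})&\boldsymbol\beta(z^{-1})\end{bmatrix}\begin{bmatrix}Y\\U\end{bmatrix}=0 .
$$

By (3), the determinant is $\mathbf B(\mathbf A\mathbf F+z^{-d}\boldsymbol\alpha)=\mathbf B\mathbf L$. It must vanish, so $|z|\le\underline\lambda$.

Thus the spectrum of $A_\theta$ lies strictly inside the circle $|z|=\sigma$. Since $A_\theta$ is continuous in $\theta$, the resolvent $(zI-A_\theta)^{-1}$ is bounded on the compact set $\{|z|=\sigma\}\times\mathcal S_{ab}$. The proposition now follows from Cauchy's formula

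$$
A_\theta^k=\frac1{2\pi\mathrm i}\oint_{|z|=\sigma}z^k(zI-A_\theta)^{-1}\,dz . \qquad\blacksquare
$$
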